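\documentclass[draftclsnofoot,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Convexity keeps optimal input probabilities below $1-\frac1e$ when capacity is positive}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take a discrete memoryless channel (DMC) with finite alphabets and positive capacity. It is known that each of its capacity achieving input distributions $P^*$ satisfies
\[
\max_{x\in\mathcal X}P^*(x)<1-\frac1e .
\]
We give a short proof. If some symbol violated the bound, the probabilities of all the other symbols could be multiplied by $e$. A first derivative and the concavity of the logarithm show that the resulting input would have negative mutual information.
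\end{abstract}

\section{Introduction}

Why should the number $e$ limit how often an optimal source uses a symbol? For a DMC with finite alphabets and positive capacity, a capacity achieving distribution gives every symbol probability less than $1-\frac1e$. The purpose of this note is to prove this directly, in a way that accounts for the constant.

The case of two inputs and two outputs goes back to Silverman \cite{Silverman}. Majani and Rumsey \cite{MR} treated all binary-input channels and conjectured the general statement, which Liang proved \cite{Liang04,Liang08}. Shulman and Feder \cite{SF} obtained closely related bounds, together with an extremal property of the Z-channel.

Our point of comparison is the later proof of Kumar and Manolakos \cite[Theorem 2]{KM}.\footnote{The full texts of \cite{Silverman,MR,Liang04,Liang08,SF} were not available for this note, so no line-by-line comparison with them is made.} It has three stages. First, a logarithmic inequality in two variables is proved by computing a second derivative, splitting at an inflection point, and checking another inequality on the boundary. Next, this inequality is summed over the outputs, with attention to its equality cases, to settle binary inputs. Finally, a chain rule and a nested maximization reduce the general channel to a binary one.

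The proof given here needs none of these stages. We move along a single line of input distributions, from a point mass through the optimum and beyond. The tangent to the mutual information along this line has a relative entropy as its intercept, and relative entropy is convex. These two facts give the strict bound for all finite alphabets at once. The constant comes from $\int_1^e dt/t=1$.

Both facts are standard. The first is the derivative formula behind the Kuhn--Tucker conditions for capacity \cite[Theorem 4.5.1]{Gallager}, and the second appears in nearly the form we need in \cite[Remark 6]{NS}. We prove both below. Integrating a divergence along a line of mixtures is also a known technique \cite{Audenaert,Melbourne,NS}, and an optimal input is compared with a point mass in \cite{DBS} to bound its probabilities in terms of the capacity. What this note contributes is the deduction of the $1-\frac1e$ bound from the two facts.

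Section \ref{prelim} fixes the notation. Section \ref{binary} recalls the example that makes the constant sharp and suggests the argument. Section \ref{general} contains the whole proof, which does not rely on the example, and then recovers the binary-input bounds as corollaries.

\section{Preliminaries}
\label{prelim}

Logarithms are natural and $0\ln 0=0$. We write $H$ for entropy, $D(\cdot\|\cdot)$ for relative entropy, and $\delta_a$ for the point mass at $a$.

\begin{definition}
A DMC with finite input alphabet $\mathcal X$ and finite output alphabet $\mathcal Y$ is specified by distributions $W_x$ on $\mathcal Y$, $x\in\mathcal X$. An input distribution $P$ produces the output distribution $Q=\sum_xP(x)W_x$ and the mutual information
\begin{equation}
I(X;Y)=H(Q)-\sum_xP(x)H(W_x).
\end{equation}
This quantity is nonnegative because $H$ is concave.
\end{definition}

\begin{definition}
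The capacity $C$ is the largest value of $I(X;Y)$ over all $P$. Any maximizer $P^*$ is called capacity achieving, and $Q^*$ denotes its output distribution.
\end{definition}

When $C=0$ every input distribution is a maximizer, so this case has to be excluded, as it is in \cite{KM}.

\section{Binary Input, Binary Output}
\label{binary}

Consider the Z-channel with $W_0=(1,0)$ and $W_1=(1-\epsilon,\epsilon)$, and let $u=P(1)$. As $\epsilon\to0$,
\begin{align*}
I(X;Y)&=-\epsilon u\ln u-(1-\epsilon u)\ln(1-\epsilon u)+u(1-\epsilon)\ln(1-\epsilon)\\
&=-\epsilon u\ln u+O(\epsilon^2),
\end{align*}
uniformly in $u\in[0,1]$. The only maximizer of $-u\ln u$ is $\frac1e$, so $P^*(0)\to1-\frac1e$. Hence the constant cannot be lowered.

The limiting curve $-u\ln u$ returns to zero when $u$ is $e$ times its optimal value. The idea of the next section is that the mutual information of an actual channel must fall faster than this.

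\section{Multiple Input, Multiple Output}
\label{general}

\begin{theorem}
\label{main}
Let $P^*$ be any capacity achieving input distribution of a DMC with finite alphabets and capacity $C>0$. Then
\[
\max_{x\in\mathcal X}P^*(x)<1-\frac1e .
\]
\end{theorem}

\begin{proof}
Suppose that $P^*(a)\ge1-\frac1e$ for some $a$. For $0\le t\le e$ put
\[
P_t=(1-t)\delta_a+tP^*,\qquad Q_t=(1-t)W_a+tQ^* .
\]
Since $P_t(x)=tP^*(x)$ for $x\ne a$ and $P_t(a)\ge1-t/e$, each $P_t$ is an input distribution, and its output distribution is $Q_t$. Define
\[
I(t)=H(Q_t)-\sum_xP_t(x)H(W_x),\qquad d(t)=D(W_a\|Q_t).
\]
For $0<t<e$, $P_t$ has the same support as $P^*$. So $Q_t$ has the same support as $Q^*$, and this set contains the support of $W_a$. Sums over $y$ are taken over this set. In particular, $d$ is finite on $[0,e)$, while $I$ is continuous on $[0,e]$ and differentiable on $(0,e)$.

We have $t\,\partial_tP_t=P_t-\delta_a$ and $t\,\partial_tQ_t=Q_t-W_a$, and the entries of $Q_t-W_a$ sum to zero. Therefore
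\begin{align}
tI'(t)&=-\sum_y\bigl(Q_t(y)-W_a(y)\bigr)\ln Q_t(y)-\sum_x\bigl(P_t(x)-\delta_a(x)\bigr)H(W_x)\nonumber\\
&=I(t)-d(t).\label{tangent}
\end{align}
As $I$ attains its maximum $C$ at $t=1$, this gives $d(1)=C$.

Up to a constant, $d(t)$ is the sum of the convex functions $-W_a(y)\ln Q_t(y)$. Since $d(1)>0$, some $y$ has $W_a(y)>Q^*(y)$, and its term is strictly convex. Thus $d$ is strictly convex with $d(0)=0$ and $d(1)=C$, so
\begin{equation}
d(t)>Ct\qquad\text{for }1<t<e.\label{convex}
\end{equation}

By \eqref{tangent} and \eqref{convex},
\[
\left(\frac{I(t)}{t}+C\ln t\right)'=\frac{Ct-d(t)}{t^2}<0\qquad\text{for }1<t<e.
\]
Comparing the values at $t=e$ and $t=1$ gives $I(e)/e+C<C$. Hence $I(e)<0$, which is impossible for a mutual information.
\end{proof}

\begin{remark}
If $d(t)$ were equal to $Ct$, the solution of \eqref{tangent} with $I(1)=C$ would be $Ct(1-\ln t)$. Up to scale, this is the limiting curve of Section \ref{binary} with $u=t/e$.
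\end{remark}

The binary-input statements, from which \cite{KM} derives the general bound, now follow from it.

\begin{corollary}
\label{two}
For a DMC with two inputs, a finite output alphabet and $C>0$, both probabilities of a capacity achieving input distribution lie in $(\frac1e,1-\frac1e)$.
\end{corollary}

\begin{proof}
They sum to one, and each is less than $1-\frac1e$ by Theorem \ref{main}.
\end{proof}

\begin{corollary}
Let $W_0\ne W_1$ be distributions on a finite set, and let $Q=(1-\frac1e)W_0+\frac1eW_1$. Then $D(W_1\|Q)>D(W_0\|Q)$.
\end{corollary}

\begin{proof}
The channel with rows $W_0,W_1$ has positive capacity. Its mutual information is concave in $u=P(1)$ and has derivative $D(W_1\|Q)-D(W_0\|Q)$ at $u=\frac1e$. If this derivative were not positive, some $u\le\frac1e$ would achieve capacity, contrary to Corollary \ref{two}.
\end{proof}

\end{document}
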